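\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\prd}{\mathsf{prod}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{Linear Size, Full Power:\\ How Many ReLU Neurons Match the Weisfeiler--Leman Test?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing graph neural networks can distinguish exactly the graphs that the Weisfeiler--Leman test distinguishes. It has remained open how many ReLU neurons a single network needs in order to do so on all graphs with at most $n$ vertices: the known ReLU constructions of near-linear size are randomized and may err. We show that for networks with global readout the answer is $\Theta(n)$. One layer of constant size with integer weights, repeated $O(n)$ times, suffices. Conversely, $n/6-O(1)$ nonlinear layers are necessary, whatever the activation, the width and the number of affine layers. Without global readout, $O(n\log^2 n)$ ReLU neurons suffice, together with polynomially many affine layers. The main ingredient is a color refinement procedure that inspects only $O(n)$ color classes in its entire run. It represents each split of a class by a vector of mean zero, and uses the symmetry of the adjacency matrix to locate the classes that this split affects.
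\end{abstract}

\section{Introduction}

The expressive power of graph neural networks (GNNs) is usually measured against the one-dimensional Weisfeiler--Leman (WL) test, also called color refinement. A message-passing network cannot separate two graphs that the test fails to separate, and a large enough network separates all other pairs of a given size \cite{xu,morris}. This equivalence says little about the cost of reaching the limit. Grohe \cite{grohe} singled out the size of the network as an open issue, and Aamand et al.\ \cite{aamand} asked for the smallest GNN that simulates the test.

For ReLU networks, the available answers are either large or inexact. The construction of Xu et al.\ \cite{xu} relies on universal approximation and can be exponentially large in the number of vertices $n$. That of Morris et al.\ \cite{morris} has polynomial size, but its weights depend on the input graph. Aamand et al.\ \cite{aamand} use only $\mathrm{polylog}(n)$ neurons in each of the up to $n$ rounds, but their network is random and may fail on some inputs. Removing the error by a union bound over all pairs of graphs takes about $n^2$ independent copies, and so about $n^3$ neurons.

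Analytic non-polynomial activations behave differently. With exact real arithmetic, one such neuron per round is enough for all graphs at once \cite{amir,bravo}. The injectivity behind these results provably fails for piecewise linear activations \cite{amir,khalife}, which suggests that ReLU networks might have to be much larger. We therefore study the following question.
\begin{quote}
\textit{How many ReLU neurons, counted over all layers, does one GNN need in order to match the WL test on every graph with at most $n$ vertices?}
\end{quote}

We determine this number up to a constant factor for networks with global readout, and up to a factor of $O(\log^2 n)$ for networks without it. In both cases it is essentially $n$, and no other activation does better. Our networks do not imitate the test round by round. They compute its final partition by a different procedure, whose work is amortized over the whole run.

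Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} states the results and explains the ideas, and Section~\ref{sec:summary} lists what remains open. All remaining proofs are in the appendices.

\paragraph{Our contribution.} Call a GNN \emph{WL-complete} if it separates every pair of graphs with at most $n$ vertices that the test separates.
\begin{itemize}
\item In Subsection~\ref{sec:lower}, we prove that a WL-complete network has at least $\lfloor n/6\rfloor-3$ layers that are not affine (Theorem~\ref{thm:lower}). The bound allows arbitrary update functions, real weights and global readout.
\item In Subsection~\ref{sec:global}, we give a refinement procedure that inspects at most $9n$ classes in total (Lemma~\ref{lem:refine}). It yields a WL-complete ReLU network with global readout that has constant width and depth $O(n)$ (Theorem~\ref{thm:global}).
\item In Subsection~\ref{sec:local}, we remove global readout. The resulting network uses only sums over neighbors and has $O(n\log^2 n)$ ReLU neurons (Theorem~\ref{thm:local}).
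\end{itemize}

\subsection*{Additional related work}

\paragraph{The size of expressive GNNs.} Aamand et al.\ \cite{aamand} prove logarithmic lower bounds for simulating one round. Khalife and Basu \cite{khalife} show that a fixed piecewise polynomial GNN, run for a fixed number of iterations, fails on sufficiently large trees. This is consistent with our results, in which the weights and the depth depend on $n$. Rosenbluth and Grohe \cite{rosenbluth} show that a recurrent ReLU GNN that is given the graph size can match color refinement with polynomial overhead. Their weights do not depend on $n$, whereas our aim is the optimal total size. Global readout is the standard extension studied in \cite{barcelo,grohe}.

\paragraph{Techniques.} The test itself can need $n-1$ rounds \cite{kiefer}. This does not bound the number of neurons, because affine layers also propagate information. Our lower bound uses the parity gadget of Cai, F\"urer and Immerman \cite{cfi}. It also uses the fact that a sum of affine images is unchanged by a mean-preserving split or merge of the points, which was applied to set functions in \cite{amir} and to training sets in \cite{refael}. The upper bounds use the orthogonality behind the Lanczos recurrence \cite{lanczos}, Hopcroft's rule of processing the smaller half \cite{hopcroft}, the simulation of programs by recurrent networks \cite{siegelmann}, and power sums as a code for multisets \cite{zaheer}. Classical implementations of color refinement charge their work to edges \cite{berkholz}, whereas we must charge ours to classes.

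\section{Preliminaries, background and notation}\label{sec:prelim}

\paragraph{Notation and terminology.} Fix $n\ge2$ and put $M=n+1$. Let $\cG_n$ be the set of simple undirected graphs $G=(V,E)$ with $N=|V|\in\{1,\dots,n\}$ and vertex labels $\ell:V\to\{0,\dots,n\}$. We write $A$ for the adjacency matrix and identify functions on $V$ with vectors. Products of two such functions are pointwise. The indicator of $S\subseteq V$ is $\one_S$, and $\one=\one_V$. Thus $(A\one_S)(v)$ is the number of neighbors of $v$ in $S$. We write $\relu{x}=\max(0,x)$, and $\ind{\cdot}$ for the truth value of a condition. Logarithms are to base $2$, and all implied constants are absolute.

\paragraph{Preliminaries.} In the WL test, the color of $v$ in round $0$ is $\ell(v)$. Its color in round $t+1$ consists of its color in round $t$ and the multiset of the round-$t$ colors of its neighbors. The test \emph{separates} two graphs if their multisets of colors differ in some round.

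A partition $C_0,\dots,C_J$ of $V$ into nonempty classes is \emph{equitable} if there are numbers $\ell_i$ and $d_{ij}$ such that every vertex of $C_i$ has label $\ell_i$ and exactly $d_{ij}$ neighbors in $C_j$. Its \emph{parameters} are the numbers $|C_i|$, $\ell_i$ and $d_{ij}$. We use the following standard fact.

\begin{lemma}\label{lem:equitable}
If two graphs have equitable partitions with the same parameters, then the WL test does not separate them.
\end{lemma}

Indeed, by induction on $t$, all vertices in the $i$th class of either graph have the same color in round $t$.

\section{The size of WL-complete networks}\label{sec:main}

\paragraph{Framework.} A GNN of depth $T$ starts from feature vectors $h_0(v)$ that are an affine function of $\ell(v)$, and computes
\begin{equation}\label{eq:gnn}
h_t(v)=\phi_t\Big(h_{t-1}(v),\ \sum_{u:\,uv\in E}h_{t-1}(u),\ \sum_{u\in V}h_{t-1}(u)\Big),\qquad t=1,\dots,T.
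\end{equation}
Its output is $\sum_v h_T(v)$. The third argument of $\phi_t$ is the \emph{global readout}, and the network is \emph{local} if no layer uses it. In a \emph{ReLU GNN}, each $\phi_t$ is a feedforward ReLU network, with skip connections allowed. Its \emph{number of neurons} is the total number of ReLU gates in $\phi_1,\dots,\phi_T$. An affine layer has none, and a layer that is repeated is counted every time.

\begin{definition}[WL-complete]
A GNN is \emph{WL-complete} on a set of graphs if it gives different outputs to any two graphs in the set that the WL test separates.
\end{definition}

\subsection{A lower bound for every activation}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider a GNN of the form (\ref{eq:gnn}) with arbitrary functions $\phi_t$. If it is WL-complete on $\cG_n$, then at least $\lfloor n/6\rfloor-3$ of the $\phi_t$ are not affine. In particular, a WL-complete ReLU GNN has at least this many neurons.
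\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses a graph that encodes a chain of equations $x_i+x_{i+1}+x_{i+2}=0$ modulo $2$. Affine layers can move the known variables around the graph, but cannot infer a new one. Each nonlinear layer infers at most one.

\subsection{Networks with global readout}\label{sec:global}

A vertex can pack its neighbor counts into one long integer, its \emph{key}. Reading the digits of a key is expensive for a ReLU network, but comparing two keys is cheap. We can therefore test whether a class has a constant key by comparing each key with the class mean, and the same comparison splits the class if the key is not constant. The difficulty is to know which classes to test. Testing all of them in every round may take order $n^2$ tests.

Algorithm~\ref{alg:refine} avoids this. When a class $P$ splits into $S$ and $P\setminus S$, it forms the vector
\[
\delta=|P|\one_S-|S|\one_P,
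\]
which has mean zero, and it schedules for the next pass only the vertices at which $A\delta\neq0$. The set $X$ holds the vertices waiting in the current pass, and $Y$ those waiting for the next.

\begin{algorithm}[h]
\caption{Refinement with mean-zero splits}\label{alg:refine}
\begin{algorithmic}[1]
\State $\cP\gets\{V\}$,\quad $\key\gets M\ell+A\one$,\quad $X\gets V$,\quad $Y\gets\emptyset$
\While{$X\ne\emptyset$}
\State choose a class $P\in\cP$ that meets $X$
\State $P^+\gets\{v\in P:\ |P|\,\key(v)>\sum_{u\in P}\key(u)\}$
\If{$P^+=\emptyset$} \Comment{$P$ is \emph{cleared}}
\State $X\gets X\setminus P$
\Else \Comment{$P$ is \emph{split}}
\State choose $S\in\{P^+,P\setminus P^+\}$, and replace $P$ in $\cP$ by $S$ and $P\setminus S$
\State $\key\gets M\cdot\key+A\one_S$
\State $X\gets X\cup P$,\quad $Y\gets Y\cup\supp A\big(|P|\one_S-|S|\one_P\big)$
\EndIf
\State \textbf{if} $X=\emptyset$ \textbf{then} $(X,Y)\gets(Y,\emptyset)$ \Comment{the \emph{pass} ends}
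\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Refinement]\label{lem:refine}
However its choices are made, Algorithm~\ref{alg:refine} stops after at most $N-1$ splits and $8N$ clearings, and its final partition is equitable.
\end{lemma}

The reason is that $\langle A\delta,\one_C\rangle=\langle\delta,A\one_C\rangle=0$ for every sufficiently old class $C$. If $A\delta$ does not vanish on $C$, it is therefore not constant on $C$. So $C$ has just split or is about to, and that split pays for the test.

A direct implementation costs $O(\log n)$ neurons per iteration, for the multiplication by $|P|$. We remove this factor by maintaining the product incrementally and always taking $S$ to be the smaller part.

\begin{theorem}\label{thm:global}
There is an absolute constant $c$ such that the following holds for every $n\ge2$. There is a ReLU layer $\phi$ with global readout, with at most $c$ neurons, feature dimension at most $c$ and integer weights, such that the GNN that applies $\phi$ for $cn$ steps is WL-complete on $\cG_n$. All weights and features have $O(n^2\log n)$ bits.
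\end{theorem}

Appendix~\ref{app:global} proves Lemma~\ref{lem:refine} and Theorem~\ref{thm:global}. With Theorem~\ref{thm:lower}, they show that the smallest WL-complete ReLU GNN has $\Theta(n)$ neurons. This conclusion does not depend on our counting conventions. The network has $O(n)$ layers and $O(n)$ parameters even without weight sharing, and its skip connections can be replaced by $y=\relu{y}-\relu{-y}$ at the cost of a constant factor.

\subsection{Beyond global readout: local networks}\label{sec:local}

Let $\cG_{n,D}$, for $1\le D\le n$, consist of the graphs in $\cG_n$ whose connected components have diameter at most $D$. In particular, $\cG_{n,n}=\cG_n$.

A local network can apply $(A+I)^D$ without any neurons. This spreads information through a component, but weights it by unknown numbers of walks. We cancel the weights by routing all sums through a set of \emph{leaders}. The result is correct whenever the leaders receive the same values. If they do not, their disagreement lets us discard a third of them and start again.

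\begin{lemma}[Local refinement]\label{lem:localrefine}
There is a local ReLU GNN with $O(n\log^2n)$ neurons and depth $O(nD\log n+n\log^2n)$ that, on every graph in $\cG_{n,D}$, computes an index $j(v)$ for each vertex with the following property. In each component the indices fill an interval $\{0,\dots,J\}$, and their level sets form an equitable partition of that component.
\end{lemma}

The indices used in different components are unrelated, and the output adds all components together. A second step makes this sum decodable.

\begin{lemma}[Local encoding]\label{lem:localcode}
Given the labels and such indices, $O(n\log n)$ further neurons in $O(nD+n\log n)$ local layers compute a scalar feature with the following property. Any two graphs in $\cG_{n,D}$ on which this feature has the same sum have equitable partitions with the same parameters.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:local}, with constant feature dimension and integer weights of $\mathrm{poly}(n)$ bits. Combining them with Lemma~\ref{lem:equitable} gives our last result.

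\begin{theorem}\label{thm:local}
For all $n\ge2$ and $1\le D\le n$, there is a local ReLU GNN that is WL-complete on $\cG_{n,D}$ and has $O(n\log^2n)$ neurons, constant feature dimension, integer weights of $\mathrm{poly}(n)$ bits, and depth $O(nD\log n+n\log^2n)$.
\end{theorem}

Taking $D=n$, the smallest local ReLU GNN that is WL-complete on $\cG_n$ has between $\Omega(n)$ and $O(n\log^2n)$ neurons. If affine units are charged as well, our network has total size $O(n^2\log n)$ in general, and near-linear total size when $D$ is polylogarithmic.

\section{Summary and discussion}\label{sec:summary}

Matching the WL test on all graphs with at most $n$ vertices takes $\Theta(n)$ ReLU neurons with global readout, and $n$ neurons up to a factor $O(\log^2n)$ without it. Since the lower bound holds for every activation, the failure of injectivity for piecewise linear functions has little effect on the total number of neurons.

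Two gaps remain for local networks. We do not know whether the factor $\log^2n$ is needed, or whether the affine layers can also be limited to a near-linear number on graphs of large diameter. Our results concern the complete test, and do not determine the cost of matching a fixed number of its rounds. Finally, the constructions use exact arithmetic on integers of polynomial length. They say nothing about robustness to noise or about what training finds.

\appendix

\section{Proofs for Subsection~\ref{sec:lower}}\label{app:lower}

Let $m=\lfloor n/6\rfloor$. We may assume $m\ge4$, since the bound is otherwise trivial. Define a graph $G$, with all labels equal to $0$, as follows.
\begin{itemize}
\item For $1\le i\le m$ there are two \emph{variable vertices} $x_i^0$ and $x_i^1$.
\item For $1\le i\le m-2$, \emph{gadget} $i$ has a vertex $g_i^a$ for each of the four strings $a=(a_0,a_1,a_2)\in\{0,1\}^3$ of even sum. This vertex is adjacent to $x_i^{a_0}$, $x_{i+1}^{a_1}$ and $x_{i+2}^{a_2}$.
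\item Two leaves are attached to each of $x_1^0$ and $x_2^0$, and four leaves to $x_m^0$.
\end{itemize}
There are $2m+4(m-2)+8=6m\le n$ vertices. The graph $H$ is the same, except that each $g_{m-2}^a$ is adjacent to $x_{m-1}^{1-a_1}$ instead of $x_{m-1}^{a_1}$.

\begin{lemma}\label{lem:separated}
The WL test separates $G$ and $H$.
\end{lemma}

\begin{proof}
In both graphs, leaves have degree $1$, gadget vertices have degree $3$, and variable vertices have even degree. Mark the vertices with exactly two leaf neighbors. Then repeatedly mark all vertices of degree $3$ with at least two marked neighbors, and all vertices of even degree with a marked neighbor. By induction, the color of a vertex in round $t+2$ determines whether it is marked after $t$ steps, by the same rule in both graphs.

Two distinct strings of even sum agree in exactly one coordinate. In $G$, the process therefore marks exactly the vertices $x_i^0$ and $g_i^{000}$. In $H$ it does the same, except that it marks $g_{m-2}^{011}$ and $x_m^1$ in place of $g_{m-2}^{000}$ and $x_m^0$. The only vertex with four leaf neighbors is thus marked in $G$ and unmarked in $H$. In a late enough round, its color in $G$ does not occur in $H$.
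\end{proof}

For $2\le j\le m-2$, put $I_j=\{1,\dots,j\}\cup\{m\}$. Let $U_j$ be the linear space of functions $f$ on the common vertex set such that
\begin{enumerate}[label=(\roman*)]
\item $f(x_i^0)=f(x_i^1)$ for all $i\notin I_j$, and
\item on each gadget $i$, $f(g_i^a)$ is an affine function of those coordinates $a_k$ with $i+k\in I_j$.
\end{enumerate}
This space contains the constant functions.

\begin{lemma}\label{lem:spaces}
\emph{(a)} If $f\in U_j$, then $A_Gf=A_Hf\in U_j$. \emph{(b)} If $j\le m-3$ and $f_1,\dots,f_r\in U_j$, then $v\mapsto\psi(f_1(v),\dots,f_r(v))$ lies in $U_{j+1}$ for every function $\psi$.
\end{lemma}

\begin{proof}
(a) We have $(A_Gf)(g_i^a)=\sum_{k=0}^2f(x_{i+k}^{a_k})$, which has the form (ii) because $f$ satisfies (i). The value in $H$ is the same, since $m-1\notin I_j$.

Next let $l\notin I_j$, so that $x_l^b$ has no leaf neighbors. In a gadget $i$ with $l=i+k$, the neighbors of $x_l^b$ in $G$ are the two vertices with $a_k=b$. Each of the other two coordinates has mean $1/2$ on this pair. By (ii), the sum of $f$ over the pair does not depend on $b$. Hence $A_Gf$ satisfies (i), and exchanging the two pairs, as $H$ does for $l=m-1$, changes nothing. All remaining vertices have the same neighbors in $G$ and $H$.

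(b) Condition (i) is preserved. If $i\le j-1$, all three indices of gadget $i$ lie in $I_{j+1}$. The four strings of even sum are affinely independent, so (ii) is then no restriction. If $i\ge j$, at most one index of gadget $i$ lies in $I_j$, because $j\le m-3$. The new function then depends on at most that one binary coordinate, and so is affine in it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that at most $m-4$ layers are not affine. We claim that after any initial segment of layers, $s$ of which are not affine, the features in $G$ and $H$ agree at every vertex and each coordinate lies in $U_{2+s}$. This holds for the constant features $h_0$. If it holds before a layer, then by Lemma~\ref{lem:spaces}(a) the three arguments in (\ref{eq:gnn}) agree in the two graphs and have all their coordinates in $U_{2+s}$. An affine layer stays in this space. Before any other layer we have $2+s\le m-3$, so Lemma~\ref{lem:spaces}(b) applies. This proves the claim. The two outputs are therefore equal, and by Lemma~\ref{lem:separated} the network is not WL-complete.
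\end{proof}

\section{Proofs for Subsection~\ref{sec:global}}\label{app:global}

\subsection{Proof of Lemma~\ref{lem:refine}}

The set $P^+$ is always a proper subset of $P$, and it is empty exactly when $\key$ is constant on $P$. Each split thus adds one class, so there are at most $N-1$ splits. Within a pass, $X$ only gains vertices of the chosen class. A cleared class is therefore not chosen again in the same pass, and every pass is finite. A pass without splits leaves $Y$ empty and is the last. Hence the algorithm stops, say after $K$ passes.

Let $\cP_k$ be the partition after pass $k$, with $\cP_0=\{V\}$. Let $F_k$ be the space of functions that are constant on the classes of $\cP_k$. Let $\Delta_k$ be the set of vectors $\delta=|P|\one_S-|S|\one_P$ formed in pass $k$, and let $X_k$ be the set $X$ at the start of that pass. Then $X_1=V$ and $X_k=\bigcup_{\delta\in\Delta_{k-1}}\supp A\delta$ for $k\ge2$. We append an empty pass $K+1$, with $X_{K+1}=\emptyset$ and $\cP_{K+1}=\cP_K$.

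Each $\delta\in\Delta_k$ sums to zero and is supported in one class of $\cP_{k-1}$. Also, $\delta$ and $\one_P$ span the same space as $\one_S$ and $\one_{P\setminus S}$. Therefore
\begin{equation}\label{eq:haar}
\Delta_k\perp F_{k-1},\qquad F_k=F_{k-1}+\spn\Delta_k .
\end{equation}
Call a class of $\cP_{k-1}$ \emph{active} in pass $k$ if it meets $X_k$.

\begin{lemma}\label{lem:cleared}
Inactive classes are unchanged by pass $k$. The classes cleared in pass $k$ are exactly the classes of $\cP_k$ that lie in an active class, and each is cleared once.
\end{lemma}

\begin{proof}
During the pass, $X$ stays inside the union of the active classes, so inactive classes are never chosen. A cleared class is not chosen again, so it belongs to $\cP_k$ and is cleared once. Conversely, let $C\in\cP_k$ lie in an active class. If $C$ equals that class, it meets $X$ at the start of the pass. Otherwise it is contained in $X$ when it is created. Vertices leave $X$ only when their class is cleared, and $X$ is empty when the pass ends. So $C$ is cleared.
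\end{proof}

\begin{lemma}\label{lem:flag}
For $1\le k\le K+1$ we have $AF_{k-1}\subseteq F_k$. Moreover, $\ell\in F_1$.
\end{lemma}

\begin{proof}
The base-$M$ digits of $\key$ are $\ell$, $A\one$, and $A\one_S$ for all sets $S$ chosen so far. We use induction on $k$, and fix $C\in\cP_k$.

Suppose that $C$ is cleared in pass $k$, as is always the case for $k=1$. At that moment every digit of $\key$ is constant on $C$. In particular $\ell$ is. The space $F_{k-1}$ is spanned by $\one$ and the vectors $\one_S$ from earlier passes, so $Af$ is constant on $C$ for all $f\in F_{k-1}$.

Otherwise $k\ge2$, and by Lemma~\ref{lem:cleared} the set $C$ is an inactive class of $\cP_{k-1}$. Then $A\delta$ vanishes on $C$ for all $\delta\in\Delta_{k-1}$. For $f\in F_{k-2}$, the induction hypothesis gives $Af\in F_{k-1}$, so $Af$ is constant on $C$. By (\ref{eq:haar}), $Af$ is constant on $C$ for all $f\in F_{k-1}$.
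\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Lemma~\ref{lem:flag} gives $AF_K\subseteq F_{K+1}=F_K$ and $\ell\in F_K$, so $\cP_K$ is equitable. It remains to count the clearings. Passes $1$ and $2$ have at most $N$ each.

Let $k\ge3$, and let $C\in\cP_{k-3}$ contain a class that is active in pass $k$. Then $A\delta$ is nonzero somewhere on $C$, for some $\delta\in\Delta_{k-1}$. By Lemma~\ref{lem:flag}, $A\one_C\in F_{k-2}$. The symmetry of $A$ and (\ref{eq:haar}) now give
\[
\sum_{v\in C}(A\delta)(v)=\langle\delta,A\one_C\rangle=0 .
\]
Hence $A\delta$ is not constant on $C$. But $A\delta\in AF_{k-1}\subseteq F_k$, so $C$ is a union of $r_C\ge2$ classes of $\cP_k$. By Lemma~\ref{lem:cleared}, the number of clearings in pass $k$ is at most
\[
\sum_C r_C\le2\sum_C(r_C-1)\le2\big(|\cP_k|-|\cP_{k-3}|\big),
\]
where the sums range over the classes $C$ just considered. Summing over $k\ge3$ telescopes to at most $6N$.
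\end{proof}

\subsection{Vertex programs}

We describe our networks as programs. In a \emph{vertex program}, each vertex has a constant number of integer registers and its own program counter. Initially one register holds the label and the others hold $0$. A line is either ``halt'', a jump ``if $r>0$, go to line $i$'', or one of the assignments
\[
r\gets c_0+\sum_i c_ir_i,\qquad r\gets\ind{r'>0}\cdot r'',\qquad r\gets Ar',\qquad r\gets\sum_{u\in V}r'(u).
\]
The integer constants $c_i$ may depend on $n$. In one \emph{step}, every vertex executes its current line. We call the second assignment \emph{gating}, and the last two \emph{aggregations}. Affine assignments and gating express comparisons, Boolean operations and conditional assignments in $O(1)$ steps, without jumps. Vertex sets are stored as indicators.

\begin{lemma}\label{lem:compile}
Consider a program with $O(1)$ lines whose constants and register values are bounded in absolute value by $U\ge n$ on the inputs under consideration. One step of it is computed by a ReLU layer with $O(1)$ neurons, feature dimension $O(1)$ and integer weights of magnitude $U^{O(1)}$. The layer is local if the program has no global sums.
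\end{lemma}

\begin{proof}
For an integer $y$ with $|y|\le U'$ and a bit $b$,
\[
\ind{y>0}=\relu{y}-\relu{y-1},\qquad by=\relu{y-U'(1-b)}-\relu{-y-U'(1-b)} .
\]
The features are the registers and a one-hot encoding $(e_i)$ of the counter. The layer evaluates the right-hand side $y_i$ of every assignment line $i$. It then replaces each register $r$ by $r+\sum_ie_i(y_i-r)$, where the sum is over the lines that assign to $r$. Each coordinate of the new counter is a sum of terms of the form $e_i$, $e_i\ind{r>0}$ and $e_i-e_i\ind{r>0}$, with a halting line as its own successor. All gated quantities are $O(U^2)$, so the two identities apply with $U'=O(U^2)$.
\end{proof}

\begin{lemma}\label{lem:arith}
Programs with $O(1)$ lines and no aggregations perform the following tasks on integers.
\begin{enumerate}[label=(\alph*)]
\item Given $y$ and $0\le x\le\bar x$, compute $xy$ in $O(\log(2+\bar x))$ steps. The sequence of executed lines depends only on $\bar x$.
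\item Given $x\ge0$ and $y\ge1$, compute $\lfloor x/y\rfloor$ in $O(\log(2+x/y))$ steps.
\item Given $0\le t\le4n^3$, compute in $O(\log n)$ steps coprime integers $p,q$ with $0\le p\le2n^2$ and $1\le q\le n$. If some fraction with denominator at most $n$ is at distance less than $1/(2n^2)$ from $t/(4n^2)$, then $p/q$ is that fraction.
\end{enumerate}
\end{lemma}

\begin{proof}
If $0\le x<L$, repeating $x\gets2x$, $b\gets\ind{x\ge L}$, $x\gets x-bL$ produces the binary digits $b$ of $x/L$, most significant first.

For (a), find by doubling the least $L=2^k>\bar x$. Produce $k$ digits, and update $z\gets2z+by$ for each, starting from $z=0$. For (b), find the least $L=2^ky>x$ with $k\ge0$, produce $k$ digits, and update $z\gets2z+b$.

For (c), run Euclid's algorithm on $t$ and $4n^2$, maintain the convergents of the continued fraction of $t/(4n^2)$, and return the last one with denominator at most $n$. By (a) and (b), a partial quotient $c$ is processed in $O(\log(2+c))$ steps. There are $O(\log n)$ partial quotients. The first is at most $n$ and the product of the others is at most $4n^2$, so the total is $O(\log n)$ steps. By Legendre's theorem \cite[Theorem~184]{hardy}, a reduced fraction $p/q$ at distance less than $1/(2q^2)$ from a number is one of its convergents. Later convergents are closer still, and distinct fractions with denominators at most $n$ differ by at least $1/n^2$. The fraction in the statement is therefore the one returned.
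\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

\begin{lemma}\label{lem:smaller}
If $S$ is always chosen with $|S|\le|P|/2$, then $\sum(1+\lfloor\log|S|\rfloor)\le2N$, where the sum is over all splits.
\end{lemma}

\begin{proof}
Fix $t\ge1$, and call a split large if both parts have at least $t$ vertices. By induction on $m$, a class of size $m$ and its descendants undergo at most $\max(0,m/t-1)$ large splits. Indeed, if the first split is large, with parts of sizes $m_1$ and $m_2$, the count is at most $1+(m_1/t-1)+(m_2/t-1)=m/t-1$. If it is not, only the larger part contributes. The sum in the lemma equals $\sum_{i\ge0}\#\{\text{splits with }|S|\ge2^i\}$, which is at most $\sum_{i\ge0}N2^{-i}=2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We implement Algorithm~\ref{alg:refine} by a program with $O(1)$ lines. Every jump tests a value that is the same at all vertices, so all program counters agree throughout.

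\emph{Registers.} Besides $\key$, $X$ and $Y$, each vertex stores the size of its class in $\size$, and the product $\prd=\size\cdot\key$. Initializing these takes $O(\log n)$ steps. The class is named by a register $\id$, initially $1$. In the $j$th split we set $\id\gets M^j$ on $S$, where $M^j$ is kept in a further register. After $J$ splits, the classes thus have the distinct names $1,M,\dots,M^J$.

\emph{Choosing a class.} Compute $\sigma=\sum_{v\in X}\id(v)$. If $M^j$ is the largest name in $X$, then $M^j\le\sigma\le nM^j<M^{j+1}$. Hence
\begin{equation}\label{eq:select}
P=\{v:\ \id(v)\le\sigma<M\cdot\id(v)\}
\end{equation}
is the class with this name.

\emph{Testing and splitting.} The set $P^+$ is obtained by comparing $\prd$ with the global sum of $\one_P\cdot\key$. If it is nonempty, let $S$ be the smaller of $P^+$ and $P\setminus P^+$, breaking ties in favor of $P^+$. The numbers $|P|$ and $|S|$ are global sums, and $|P|\one_S-|S|\one_P$ is obtained from them by gating. So everything except the update of $\prd$ takes $O(1)$ steps.

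To update $\prd$, first compute $y=|S|\cdot\key$ with the old key. Replace $(\size,\prd)$ by $(|S|,y)$ on $S$, and by $(\size-|S|,\prd-y)$ on $P\setminus S$. Then, with $d=A\one_S$, set
\[
\key\gets M\cdot\key+d,\qquad\prd\gets M\cdot\prd+d\cdot\size .
\]
This restores $\prd=\size\cdot\key$ at every vertex. Since $0\le d\le|S|$, both multiplications fall under Lemma~\ref{lem:arith}(a) with the common bound $\bar x=|S|$. A clearing therefore takes $O(1)$ steps, and a split takes $O(1+\log|S|)$ steps. By Lemmas~\ref{lem:refine} and~\ref{lem:smaller}, we reach an equitable partition in $O(n)$ steps.

\emph{Encoding.} Let $C_i$ be the final class with name $M^i$. One neighbor sum and one global sum give
\[
\rho_i=\sum_{v\in C_i}\big(1+M\ell(v)+M^2(A\,\id)(v)\big)=|C_i|\Big(1+M\ell_i+M^2\sum_jd_{ij}M^j\Big).
\]
We have $0<\rho_i<M^{n+3}$. The residue of $\rho_i$ modulo $M$ is $|C_i|$, and the digits of $\rho_i/|C_i|$ give $\ell_i$ and all $d_{ij}$. Reset $X\gets V$, and visit the classes in decreasing order by applying (\ref{eq:select}) and removing each from $X$. Starting from $z=0$, update $z\gets M^{n+3}z+\rho_i$ at each visit. This takes $O(n)$ steps, and the final $z$ determines the parameters of the partition.

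We also keep a register equal to $1$. The output of the network then contains $N$ and $Nz$, and so determines $z$. By Lemma~\ref{lem:equitable}, the network is WL-complete. All constants and register values are at most $M^{O(n^2)}$, and Lemma~\ref{lem:compile} completes the proof.
\end{proof}

\section{Proofs for Subsection~\ref{sec:local}}\label{app:local}

A local network treats each component separately. Until the last paragraph, we therefore let $V$ denote one component. Put
\[
B=(A+I)^D,\qquad\beta=n^n .
\]
The matrix $B$ is symmetric, its entries are positive integers, and its row sums are at most $\beta$. Applying it takes $D$ affine layers and no neurons. In particular, every vertex can learn whether a set $W$ is empty by testing whether $B\one_W>0$.

Our networks are sequences of two kinds of pieces: applications of $B$, and programs with $O(1)$ lines and no global sums. Each program piece is compiled by Lemma~\ref{lem:compile} and run for its worst-case number of steps, so the vertices are synchronized between pieces. Jumps occur only inside the routines of Lemma~\ref{lem:arith}. All outer loops are unrolled, and an outer branch is implemented by computing both alternatives and selecting by gating. Each step costs $O(1)$ neurons. Registers are reused, so the feature dimension is constant. All constants and values below have $\mathrm{poly}(n)$ bits.

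\subsection{Proof of Lemma~\ref{lem:localrefine}}

We first show how to compare the sizes of two sets up to a factor of two.

\begin{lemma}\label{lem:halve}
Let $R$ be the disjoint union of nonempty sets $R_1$ and $R_2$. With $O(n\log n)$ steps and $O(n)$ applications of $B$, all vertices can agree on an $i\in\{1,2\}$ such that $|R_i|\le\frac23|R|$.
\end{lemma}

\begin{proof}
Start with $W=V$, and repeat the following $n$ times.
\begin{enumerate}
\item Compute $w=B\one_W$, which takes values in $[1,\beta]$.
\item At each vertex, find the largest power of two $a(v)$ with $a(v)w(v)\le\beta$. To do so, start from $(a,aw)=(1,w)$. For $i=\lceil\log\log\beta\rceil,\dots,0$, multiply both entries by the constant $2^{2^i}$ if the second then remains at most $\beta$. This takes $O(\log n)$ steps and gives $\beta/2<aw\le\beta$.
\item Compute $e=B\big(a(\one_{R_1}-\one_{R_2})\big)$, and replace $W$ by $W\cap\{e>0\}$ if this set is nonempty.
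\end{enumerate}
The set $W$ can shrink at most $n-1$ times, and once it is unchanged it remains so. In the last repetition, therefore, either $e>0$ on all of $W$ or $e\le0$ on all of $W$. The emptiness test in the third step tells every vertex which case holds. By the symmetry of $B$,
\[
\sum_{v\in W}e(v)=\sum_{v\in R_1}a(v)w(v)-\sum_{v\in R_2}a(v)w(v).
\]
In the first case this gives $|R_2|\le2|R_1|$, and we choose $i=2$. In the second it gives $|R_1|\le2|R_2|$, and we choose $i=1$.
\end{proof}

\begin{lemma}\label{lem:phase}
Given a nonempty set $R$ of leaders, $O(n\log n)$ steps and $O(n)$ applications of $B$ compute indices $j(v)$ and a proper subset $R_1\subsetneq R$. If $R_1$ is empty, the indices have the property stated in Lemma~\ref{lem:localrefine}.
\end{lemma}

\begin{proof}
Let $Z=4n^3\beta M^{n+1}$. Compute $w=B\one_R$ and $a=\lfloor Z/w\rfloor$. By Lemma~\ref{lem:arith}(b) this takes $O(n\log n)$ steps, and $Z-\beta\le aw\le Z$.

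\emph{Queries.} Let $f\ge0$ be a function for which the product $af$ is available. A \emph{query} for $f$ computes $g=B(af)$ and $\Gamma_f=B(\one_R\,g)$. Call it \emph{consistent} if $g$ is constant on $R$. By symmetry, $\sum_{v\in R}g(v)=\langle aw,f\rangle$. A consistent query thus satisfies
\begin{equation}\label{eq:query}
\Gamma_f(v)=(1-\theta)\,Zw(v)\,\frac{\sum_uf(u)}{|R|}\qquad\text{for some }\theta\in[0,\beta/Z].
\end{equation}
Every query, consistent or not, satisfies $0\le\Gamma_f(v)\le Zw(v)\sum_uf(u)$.

\emph{Counting.} Given a set $S$, query $f=\one_S$ and compute $t=\lfloor4n^2\Gamma_f/(Zw)\rfloor$ at every vertex. We always have $0\le t\le4n^3$, so computing $t$ and applying Lemma~\ref{lem:arith}(c) takes $O(\log n)$ steps. If the query is consistent, then
\[
0\le\frac{|S|}{|R|}-\frac{t}{4n^2}<\frac{n\beta}{Z}+\frac1{4n^2}\le\frac1{2n^2},
\]
and every vertex obtains $|S|/|R|$ in lowest terms.

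\emph{The run.} We perform $9n$ iterations of Algorithm~\ref{alg:refine}, always choosing $S=P^+$. By Lemma~\ref{lem:refine}, this is enough for a correct run to finish. We maintain the products $a\cdot\key$ and $w\cdot\key$. Initializing or updating them needs only multiplications by integers below $M^2$, and so takes $O(\log n)$ steps.

Each vertex stores an index $j(v)$, initially $0$, and the name $\id(v)=(\beta+1)^{j(v)}$. The $j$th split assigns the index $j$ to $S$. To choose a class, compute $\sigma=B(\one_X\cdot\id)$. At every vertex, $\sigma$ lies between the largest name in $X$ and $\beta$ times that name. So $P=\{v:\id(v)\le\sigma(v)<(\beta+1)\id(v)\}$ is the class with this name. Once the algorithm has finished, $X$ and $P$ are empty and further iterations change nothing.

Each iteration makes three queries. We check that it is correct if these and all earlier queries are consistent. First, count $P$ to obtain $|P|/|R|=p/q$. Here $q$ divides $|R|$, so $1/n\le q/|R|\le1$. Second, query $f=\one_P\cdot\key$, and write $\kappa=\sum_{u\in P}\key(u)$. The key has at most $n+1$ digits, so $\kappa\le nM^{n+1}$, and $\theta\kappa<1/n$ in (\ref{eq:query}). In $O(\log n)$ steps, compute
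\[
y(v)=pZ\,(w\cdot\key)(v)-q\,\Gamma_f(v)=Zw(v)\,\frac{q}{|R|}\,\big(|P|\,\key(v)-\kappa+\theta\kappa\big).
\]
If the integer $|P|\,\key(v)-\kappa$ is positive, then $ny(v)\ge Zw(v)$. Otherwise $ny(v)<Zw(v)$. This comparison identifies $S=P^+$ inside $P$. Third, count $S$ to obtain $|S|/|R|=p'/q'$. The vertices to be added to $Y$ are those at which $pq'\,A\one_S\ne p'q\,A\one_P$, which is again tested in $O(\log n)$ steps. The remaining operations are gatings, affine assignments and emptiness tests.

An iteration thus takes $O(\log n)$ steps and $O(1)$ applications of $B$, whether or not its queries are consistent. If all queries are consistent, then by induction the run is a run of Algorithm~\ref{alg:refine}, and the indices are as required.

\emph{Checking consistency.} In any run, the key has at most $9n+2$ digits. All functions $g$ therefore take integer values in $[0,U)$, where $U=\beta ZM^{9n+2}$. Starting from $\tau=0$, update $\tau\gets U\tau+g$ at each query. At the end, $\tau$ is constant on $R$ exactly when all queries were consistent. Put
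\[
R_1=\{v\in R:\ w(v)\tau(v)>B(\one_R\,\tau)(v)\}=\Big\{v\in R:\ \sum_{u\in R}B_{vu}\big(\tau(v)-\tau(u)\big)>0\Big\}.
\]
The multiplication by $w\le\beta$ takes $O(n\log n)$ steps. A leader that minimizes $\tau$ is not in $R_1$, so $R_1\neq R$. If $\tau$ is not constant on $R$, then a leader that maximizes it is in $R_1$, because all entries of $B$ are positive. Hence $R_1=\emptyset$ implies that all queries were consistent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:localrefine}]
Start with $R=V$, and perform $\lceil\log n/\log(3/2)\rceil+1$ phases. Each phase applies Lemma~\ref{lem:phase} from scratch. If $R_1$ is empty, the phase \emph{succeeds} and leaves $R$ unchanged, so all later phases repeat it and succeed too. Otherwise, apply Lemma~\ref{lem:halve} to $R_1$ and $R\setminus R_1$, and replace $R$ by the chosen part.

If all phases before the last fail, then $|R|=1$ in the last phase, whose proper subset $R_1$ must be empty. So the last phase always succeeds, and we return its indices. In total we use $O(n\log^2n)$ steps and $O(n\log n)$ applications of $B$, which gives the stated size and depth.
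\end{proof}

\subsection{Proof of Lemma~\ref{lem:localcode}}

\begin{proof}
Let $C_0,\dots,C_J$ be the equitable partition of a component, and let $\deg_i$ be the degree of the vertices in $C_i$. The matrices $A$ and $B$ preserve the space of functions that are constant on classes. Let $w_i$ be the value of $B\one_{C_0}$ on $C_i$, and let $u_i$ be the value of $B\one_{C_i}$ on $C_0$. Both lie in $[1,\beta]$.

\emph{A code for the component.} Put $L=n\beta^2+1$, and define the linear operator
\[
(\Psi f)(v)=L^{(n+3)j(v)}\Big(\big(1+L\deg(v)+L^2\ell(v)\big)f(v)+\sum_{v':\,vv'\in E}L^{j(v')+3}f(v')\Big).
\]
It can be applied in $O(\log n)$ steps. The products with $\deg$ and $\ell$ use Lemma~\ref{lem:arith}(a). To multiply by $c^{\,j(v)}$ for a constant $c$, extract the bits of $j(v)<n$ one at a time, and multiply by the constant $c^{2^i}$ when bit $i$ is set.

The function $B\Psi B\one_{C_0}$ is constant on $C_0$, where its value is
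\[
z=\sum_{i=0}^JL^{(n+3)i}\Big(u_iw_i+L\,u_iw_i\deg_i+L^2u_iw_i\ell_i+\sum_{j=0}^JL^{j+3}u_id_{ij}w_j\Big).
\]
The powers of $L$ here are distinct, and their coefficients are integers in $[0,L)$. Since $u_iw_i>0$, the number $z$ determines $J$, all $\deg_i$ and $\ell_i$, and the ratios $d'_{ij}=d_{ij}w_j/w_i$.

Consider the linear system $\sum_jd'_{ij}x_j=\deg_i\,x_i$ for $0\le i\le J$. It says that the function equal to $w_jx_j$ on $C_j$ lies in the kernel of the Laplacian of the component. By connectivity, this holds exactly when that function is constant. Every nonzero solution thus has $x_j/x_i=w_i/w_j$, and so $z$ determines $d_{ij}=d'_{ij}x_j/x_i$. By connectivity and the identities $|C_i|d_{ij}=|C_j|d_{ji}$, it also determines all ratios $|C_i|/|C_0|$.

\emph{Powers of the code.} Let $f_0=\one_{C_0}$ and $f_{t+1}=\one_{C_0}\cdot B\Psi Bf_t$. By linearity, $f_t=z^t\one_{C_0}$. We compute $f_0,\dots,f_{2n-1}$ in turn, and accumulate them as the digits of one integer in base $nL^{2n^2(n+3)}$. This is the required feature. It costs $O(n\log n)$ steps and $O(n)$ applications of $B$.

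\emph{Decoding the sum.} Now consider the whole graph. For each code $z$, let $m_z$ be the total size of the classes $C_0$ in the components with code $z$. Since $z<L^{n(n+3)}$, no carries occur when the feature is summed over all vertices. The sum therefore determines $\sum_zm_zz^t$ for $0\le t<2n$. Two graphs in $\cG_{n,D}$ have at most $2n$ distinct codes between them. If their sums agree, the invertibility of Vandermonde matrices shows that they have the same $m_z$ for every $z$. In each graph, merge the classes $C_i$ of all components with code $z$ into one class, indexed by $(z,i)$. This gives an equitable partition of the graph, whose parameters are determined by the codes $z$ and the numbers $m_z$. The two graphs thus have equitable partitions with the same parameters.
\end{proof}

\end{document}
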